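# On Stochastic Lot-Sizing Problems with Crossing Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give approximation algorithms for single-item lot sizing on a scenario tree when orders may overtake one another. In our main model, demand is an arbitrary process on the tree, shortages are backlogged, and there are no variable order costs. Each order suffers a bounded, conditionally independent delay that is learned only on delivery. Earliest delivery dates stay in sequence, with gaps no longer than the range of the delays. We compute, in randomized polynomial time, a policy whose expected cost is $O(\beta\kappa^2)$ times that of the best adaptive policy. Here $\beta$ bounds the variation of the fixed costs and of the holding and backlog rates, and $\kappa$ bounds the range of the delays relative to their dispersion and to the shortest lead time. For lead times revealed at ordering, with deterministic demand and no backlogging, we prove a Wagner-Whitin property under arbitrary crossing. It yields a 2-approximation when fixed costs do not increase in conditional expectation.

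**Key words:** stochastic programming, lot-sizing, order crossover, random lead times, approximation algorithm.

## 1. Introduction

In this paper, we study stochastic lot sizing without the assumption that orders arrive in the sequence in which they were placed. Under that assumption the cumulative order quantity is a sufficient state, and Huang and Küçükyavuz [10] obtain an algorithm that is polynomial in the size of the scenario tree. Shipments that travel independently violate the assumption. The state must then record every outstanding order. The economics also change, because splitting a lot now diversifies the risk of delay.

Our main result, Theorem 7, treats conditionally independent delays that are unknown at ordering. Demands and delay distributions may be non-stationary and correlated through the tree. The tree does not list the realized delays, so it can be exponentially smaller than the decision tree of an optimal policy. Under assumptions (A1)–(A3) of Section 2, we approximate that policy within a factor depending only on a cost ratio $\beta$ and a shape parameter $\kappa$. The factor does not otherwise depend on the horizon, the lead times, the demand process, or the ratio of fixed to holding costs. Its absolute constant is large, so the theorem establishes a uniform guarantee rather than a numerically useful one.

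Our second result, Theorem 2, concerns the model of [10], in which lead times are revealed at ordering. It gives a factor of 2 under arbitrary crossing, provided that demand is deterministic and fixed costs do not increase in conditional expectation.

**Relevant literature.** Wagner and Whitin [21] solve the deterministic problem. On scenario trees, Guan and Miller [7] treat zero lead times, Guan [6] treats backlogging, and Jiang and Guan [11] accelerate the algorithm of [10]. Kaplan [12] and Ehrhardt [5] derive optimal policies when orders do not cross. The constant-factor policies of Levi et al. [13] and Levi and Shi [14] allow correlated demand but also exclude crossing.

For deterministic demand, Liberatore [15] dedicates orders to specific demands. Nevison and Burstein [17] show in their model that crossing orders serve whole, possibly nonconsecutive, demands. Proposition 1 is a multi-stage counterpart of their result, proved by a unit decomposition in the spirit of [16].

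Stationary systems with crossover are studied in [1, 4, 9, 22, 23]. Stolyar and Wang [19] show that reacting to deliveries can beat a constant base-stock policy by an unbounded factor when lead times are exponential. Guillaume et al. [8] give hardness results for a robust model with crossover. We know of no earlier constant-factor guarantee against all adaptive policies that combines crossover, fixed costs and general correlated demand.

**Outline.** Section 2 defines the two models. Section 3 treats revealed lead times. Section 4, which can be read independently of Section 3, treats hidden delays. There we derive lower bounds, show how to batch a plan by sampling, and prove the main theorem.

## 2. Lot-sizing problems with crossing orders

The scenario tree has node set $\mathcal V$, with $N=|\mathcal V|$ nodes, root 1 and $T$ layers. A scenario is a path from the root to a leaf. Node $n$ has period $t_n$, probability $p_n>0$, parent $a_n$ and set of children $\mathcal C_n$. We write $\mathcal P_n$ for the path from the root to $n$, $\mathcal V_n$ for the subtree at $n$, and $D_n$ for the cumulative demand along $\mathcal P_n$. Node $n$ also has an integer lead time $\ell_n\ge0$, and we put $\tau_n=t_n+\ell_n$. All data are nonnegative rationals, and there is no initial stock.

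**Revealed lead times (RLS).** An order $y_n\ge0$ arrives in period $\tau_n$. The problem is

$$\min\sum_{n\in\mathcal V}p_n\big(f_n\mathbf 1\{y_n>0\}+c_ny_n+h_nI_n\big)\quad\text{s.t.}\quad I_n=\sum_{j\in\mathcal P_n:\,\tau_j\le t_n}y_j-D_n\ge0\quad(n\in\mathcal V).$$

This is the model of [10] with no restriction on crossing. We assume that it is feasible.

**Hidden delays (HLS).** An order placed at $n$ arrives in period $\tau_n+X_n$. The delay $X_n$ lies in $\{0,\dots,W\}$, where $W\ge1$, and its distribution is part of the data of node $n$. Given the scenario, the delays are independent with these distributions. Orders are allowed only if they are sure to arrive within the horizon, that is, if $\tau_n+W\le T$. We assume that the root qualifies.

A *policy* chooses each order from the current node and the deliveries observed so far. It is *blind* if its orders depend on the node alone. The net inventory $I$ is the quantity received minus the cumulative demand. The cost at node $n$ is $f_n\mathbf 1\{y>0\}+h_nI^++b_nI^-$, and OPT is the infimum of the expected total cost over all policies. We make three assumptions.

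- **(A1)** $\ell:=\min_n\ell_n\ge1$, and $0\le\tau_n-\tau_{a_n}\le W$ for $n\ne1$.
- **(A2)** $\mathbb E\min\{\ell,|X_n-\hat X_n|\}\ge W/\kappa$ for every $n$, where $\hat X_n$ is an independent copy of $X_n$.
- **(A3)** For some $f,h>0$, all $f_n$ lie in $[f,\beta f]$, and all $h_n$ and $b_n$ lie in $[h,\beta h]$.

Assumption (A1) holds whenever $\ell_n$ is a positive constant. Assumption (A2) forces $\kappa\ge1$. For example, independent lead times uniform on $\{\ell,\dots,\ell+W\}$ satisfy it with $\kappa=3$ for all $W\le\ell$.

## 3. Lot sizing with revealed lead times

In this section the demand $d_t$ of period $t$ is deterministic. Costs and lead times remain random. Let $\mathcal D=\{t:d_t>0\}$.

### 3.1. Wagner-Whitin property

An *assignment* is a family of sets $S_n\subseteq\{t\in\mathcal D:t\ge\tau_n\}$ that partitions $\mathcal D$ along every scenario. It defines the feasible solution $y_n=\sum_{t\in S_n}d_t$, whose cost is

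$$\sum_n\Big(p_nf_n\mathbf 1\{S_n\neq\emptyset\}+\sum_{t\in S_n}w_{nt}\Big),\qquad w_{nt}=d_t\Big(p_nc_n+\sum_{j\in\mathcal V_n:\,\tau_n\le t_j<t}p_jh_j\Big).$$

**Proposition 1.** *RLS with deterministic demand has an optimal solution given by an assignment of the following form. Each node $n$ has an interval $H_n$ that is empty or starts at $\tau_n$, and $S_n$ consists of the periods of $H_n\cap\mathcal D$ not assigned to a proper ancestor of $n$.*

*Proof.* After eliminating inventories, the objective equals the fixed costs plus $\sum_n\gamma_ny_n$ minus a constant, where

$$\gamma_n=p_nc_n+\sum_{j\in\mathcal V_n:\,t_j\ge\tau_n}p_jh_j\ge0.$$

Let $y^*$ be optimal, and process the nodes from the root down. Allocate $y_n^*$ to periods $\tau_n,\tau_n+1,\dots$ in turn, each up to the demand left unallocated by the ancestors of $n$, and discard any excess. Let $\alpha_{nt}$ be the amount allocated to $t$.

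Every demand is fully allocated along every scenario. Indeed, if part of $d_t$ remained, then every order of that scenario with $\tau_n\le t$ would be allocated entirely to periods up to $t$. These orders would total less than $d_1+\dots+d_t$, contradicting feasibility.

Define $\bar V_{nt}=\sum_{j\in\mathcal C_n}V_{jt}$, with $\bar V_{nt}=\infty$ at leaves. Put $V_{nt}=\min\{\gamma_n,\bar V_{nt}\}$ if $y^*_n>0$ and $\tau_n\le t$, and $V_{nt}=\bar V_{nt}$ otherwise. Induction from the leaves shows that $V_{nt}$ and $\bar V_{nt}$ are nonincreasing in $t$, and that

$$\sum_{j\in\mathcal V_n}\gamma_j\alpha_{jt}\ \ge\ \gamma_n\alpha_{nt}+(u_{nt}-\alpha_{nt})\bar V_{nt}\ \ge\ u_{nt}V_{nt}.$$

Here $u_{nt}$ is the part of $d_t$ unallocated before $n$, and $0\cdot\infty=0$. Hence $\sum_n\gamma_ny_n^*\ge\sum_{t\in\mathcal D}d_tV_{1t}$.

Let $H_n=\{t\ge\tau_n:\gamma_n\le\bar V_{nt}\}$ if $y_n^*>0$, and $H_n=\emptyset$ otherwise. By monotonicity this is an interval of the required form. Along each scenario, assign $t\in\mathcal D$ to the first node with $t\in H_n$. Such a node exists because $V_{1t}$ is finite, and the values $\gamma_n$ of the nodes receiving $t$ sum to $V_{1t}$. The assignment orders only where $y^*$ does, so it is optimal. □

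### 3.2. DP algorithm

For a set $Q$ of consecutive elements of $\mathcal D$, let $G_n(Q)$ be the least of the following values, or $\infty$ if none applies:

1. $p_nf_n+\sum_{t\in Q}w_{nt}$, if $\tau_n\le\min Q$;
2. $\sum_{j\in\mathcal C_n}G_j(Q)$, if $n$ is not a leaf;
3. $G_n(Q_1)+G_n(Q_2)$, where $Q$ is cut into two nonempty consecutive parts.

Backtracking from $G_1(\mathcal D)$ gives an assignment of cost at most $G_1(\mathcal D)$.

**Theorem 2.** *Suppose that demand is deterministic and $\sum_{j\in\mathcal C_n}p_jf_j\le p_nf_n$ for all $n$. Then the recursion finds, in $O(NT^3)$ time, a solution of RLS that costs at most twice the optimum.*

*Proof.* There are $O(NT^2)$ states, each with $O(T)$ cuts, which gives the running time.

A *run* of a subset of $\mathcal D$ is a maximal part of it that is consecutive in $\mathcal D$. Take the assignment of Proposition 1, and let $\rho_n$ be the number of runs of $S_n$. At each node, the recursion can cut the unassigned runs into runs of $S_n$, which it orders, and remaining runs, which it passes to the children. Therefore

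$$G_1(\mathcal D)\le\sum_n\Big(\rho_np_nf_n+\sum_{t\in S_n}w_{nt}\Big).$$

Let $\nu_n$ be the number of runs of $\bigcup_{j\in\mathcal P_n}S_j$, with $\nu_{a_1}=0$. If $S_n\ne\emptyset$, its runs are separated inside $H_n$ by $\rho_n-1$ previously assigned runs. All of these merge with $S_n$ into one run, so $\nu_n\le\nu_{a_n}-(\rho_n-1)+1$. Thus every node satisfies

$$\rho_n\le2\cdot\mathbf 1\{S_n\ne\emptyset\}+\nu_{a_n}-\nu_n.$$

Multiply by $p_nf_n$ and sum over $n$. The last two terms contribute $\sum_n\nu_n\big(\sum_{j\in\mathcal C_n}p_jf_j-p_nf_n\big)\le0$. So the fixed costs are at most doubled, and the other costs are unchanged. □

**Remark 1.** Suppose that costs and lead times are functions of the period and of the state of a Markov chain. Then $G_n(Q)/p_n$ depends on $n$ only through its period and state. The recursion is then polynomial in $T$ and the number of states, and the tree need not be built.

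## 4. Lot sizing with hidden delays

We now assume (A1)–(A3). Choose the units of money and quantity so that $f=1$ and $h=1/W$, and define

$$\operatorname{cost}(y)=\mathbb E\Big[\text{number of orders}+\frac1W\sum_{t=1}^T|I_t|\Big].$$

By (A3), the true expected cost of a policy $y$ lies between $\operatorname{cost}(y)$ and $\beta\operatorname{cost}(y)$.

Along a fixed scenario we index data by period. Let $A_s$ be the arrival period of order $s$, and let $F_s(t)=\Pr(A_s\le t)$ given the scenario. Put

$$m_t(y)=\sum_sy_sF_s(t).$$

Define the *windows* $E_k=[\tau_1+(k-1)W,\ \tau_1+kW)$ for $k\ge1$. *Block* $k$ consists of the ordering periods $s$ with $\tau_s\in E_k$. By (A1), the nonempty blocks are $1,\dots,K$, where $K$ depends on the scenario. The last ordering period $s$ satisfies $\tau_s+W\le T<\tau_s+2W$. Hence $E_1,\dots,E_K$ lie inside the horizon, and $T\in E_{K+1}\cup E_{K+2}$.

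Let $y^k$ be the vector of orders in block $k$, let $\|y^k\|$ be its Euclidean norm, and let $M_k$ be its sum. Put $Y_k=\sum_{i\le k}M_i$. Quantities belonging to nonexistent blocks are zero. We use the following fact repeatedly:

$$\text{at any time in }E_k,\text{ blocks }i\le k-2\text{ have fully arrived, and no order of a block }i>k\text{ has arrived.}\tag{1}$$

**Example 1.** Let $\ell_n=W$ and $T=3W$, with uniform delays, so that orders are allowed in periods $1,\dots,W$. Let $D_t=\sqrt W\sum_{s\le W}F_s(t)$. Ordering $\sqrt W$ in each of these periods matches demand in expectation. The standard deviation of $I_t$ is at most $W/2$, so the cost is $O(W)$.

Any two orders can cross, so a policy that excludes crossing orders at most once. Since $D_t$ has slope $\Omega(\sqrt W)$ over $\Omega(W)$ consecutive periods, such a policy costs $\Omega(W^{3/2})$. Avoiding crossover can therefore lose an unbounded factor, even with $\kappa=3$.

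### 4.1. Lower bounds

We first show that feedback cannot cancel most of the noise caused by delays. The proof uses symmetrization, a standard device in decoupling [3]. It also uses Khintchine's inequality, $\mathbb E|\sum_s\pm c_s|\ge\|c\|/\sqrt2$ for independent uniform signs [20].

**Proposition 3.** *Every policy $y$ of finite cost satisfies*

$$\mathbb E\sum_k\|y^k\|\le\frac{8\kappa}W\sum_t\mathbb E|I_t|.$$

*Proof.* Condition on the scenario and on any randomization of the policy. Fix $t$, and let $u=t-\ell$. Only orders $s\le u$ can arrive by period $t$.

Let $A_s'=A_s$ if $A_s\le u$. Otherwise, draw $A'_s$ afresh from the distribution of $A_s$ conditioned on exceeding $u$. The pairs $(A_s,A_s')$ are independent, and each is exchangeable. Swapping the entries of a pair changes nothing observed by period $u$, so it leaves $y_1,\dots,y_u$ unchanged.

Put $\xi_s=\mathbf 1\{A_s\le t\}-\mathbf 1\{A_s'\le t\}$. Then $\sum_sy_s\xi_s$ is the difference of two variables distributed as $I_t$. Swapping each pair with probability $1/2$ attaches independent uniform signs to its terms without changing its distribution. By (1), at most two blocks contain an $s$ with $\xi_s\ne0$. Thus

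$$2\,\mathbb E|I_t|\ \ge\ \frac1{\sqrt2}\,\mathbb E\Big(\sum_sy_s^2\xi_s^2\Big)^{1/2}\ \ge\ \frac12\sum_k\mathbb E\Big(\sum_{s\in\text{block }k}y_s^2\xi_s^2\Big)^{1/2}.$$

Let $\lambda_s$ be the norm of the orders in the block of $s$, up to and including $s$. For nonnegative numbers $c_i$ we have $\sum_ic_i/\sqrt{c_1+\dots+c_i}\le2\sqrt{\sum_ic_i}$, with $0/0=0$. Apply this to the numbers $y_s^2\xi_s^2$ in each block, whose partial sums are at most $\lambda_s^2$. The variables $y_s$ and $\lambda_s$ depend only on $A_1,\dots,A_{s-1}$, so they are independent of $\xi_s$. We obtain

$$8\,\mathbb E|I_t|\ge\sum_s\Pr(\xi_s\ne0)\,\mathbb E\big[y_s^2/\lambda_s\big].\tag{2}$$

Let $\hat A_s$ be an independent copy of $A_s$. Then

$$\Pr(\xi_s\ne0)\ge2\Pr(t-\ell<A_s\le t)\Pr(A_s>t)=2\Pr\big(A_s\le t<\min\{A_s+\ell,\hat A_s\}\big).$$

The sum of the right side over $t$ is $\mathbb E\min\{\ell,|A_s-\hat A_s|\}$, which is at least $W/\kappa$ by (A2). Also, the terms $y_s^2/\lambda_s$ of block $k$ sum to at least $\|y^k\|$. Summing (2) over $t$ completes the proof. □

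For a blind policy $y$, define the convex function

$$\Phi(y)=\mathbb E\Big[\frac1W\sum_t|m_t(y)-D_t|+\sum_k\|y^k\|\Big].$$

Given the scenario, the quantity received from block $k$ by time $t$ has standard deviation at most $\|y^k\|/2$. It is deterministic unless $t\in E_k\cup E_{k+1}$. Hence

$$\operatorname{cost}(y)\le\mathbb E[\text{number of orders}]+\Phi(y)\qquad\text{for blind }y.\tag{3}$$

From now on, fix an arbitrary policy $y^*$ with finite cost $C^*=\operatorname{cost}(y^*)$. Stars denote its quantities, and $n_k^*$ is its number of orders in block $k$. Its orders are integrable, since they total $I^*_T+D_T$.

Let $\bar y_n$ be its expected order given node $n$. Given the scenario, $y_s^*$ is independent of $A_s$, so $m_t(\bar y)-D_t$ is the conditional mean of $I_t^*$. Jensen's inequality and Proposition 3 give $\Phi(\bar y)\le9\kappa C^*$.

Call a blind policy $y$ a *fluid plan* if it minimizes $\Phi$ within a factor of 2. Then

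$$\Phi(y)\le18\kappa C^*.\tag{4}$$

A fluid plan ignores fixed costs and may order in every period. Splitting a total $M$ into $j$ equal orders gives fixed cost $j$ and norm $M/\sqrt j$, which balance at $j=M^{2/3}$. This motivates the function

$$g(M)=\min\{M,M^{2/3}\}.$$

It is increasing and concave with $g(0)=0$. It is therefore subadditive, and $g(cM)\le cg(M)$ for $c\ge1$. The next result shows that every policy pays for the block totals of the fluid plan, as measured by $g$.

**Proposition 4.** *A fluid plan $y$ satisfies*

$$\Gamma:=\mathbb E\sum_kg(M_k)\le312\kappa^2C^*,\qquad\mathbb E\sum_{k=1}^K\min\{1,|Y_k-Y_k^*|\}\le2\Gamma+35\kappa C^*.$$

*Proof.* By the Cauchy–Schwarz inequality, $M_k^*\le\sqrt{n_k^*}\,\|y^{*k}\|$. Hence $g(M_k^*)\le(n_k^*)^{1/3}\|y^{*k}\|^{2/3}\le n_k^*+\|y^{*k}\|$.

Let $\varepsilon_t=|m_t(y)-D_t|+|I_t^*|$. This bounds the difference between $m_t(y)$ and the quantity that $y^*$ has received by time $t$. Let $e_k=W^{-1}\sum_{t\in E_k,\,t\le T}\varepsilon_t$, with $e_k=0$ for $k\le0$. Proposition 3 and (4) give

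$$\mathbb E\sum_kg(M_k^*)\le8\kappa C^*,\qquad\mathbb E\sum_ke_k\le19\kappa C^*.\tag{5}$$

For $k\le K$, applying (1) and averaging over $E_k$ gives

$$Y_{k-2}\le Y_k^*+e_k,\qquad Y_{k-2}^*\le Y_k+e_k.\tag{6}$$

Both inequalities hold trivially for $k\le0$.

Fix a block $k$, and let $\Omega=(E_k\cup E_{k+1})\cap[1,T]$. For $t\in\Omega$, (1) and (6) imply

$$\sum_{s\in\text{block }k}y_sF_s(t)\le m_t(y)-Y_{k-2}\le Y^*_{k+1}-Y^*_{k-4}+e_{k-2}+\varepsilon_t.$$

For each $s$ in the block, $\Omega$ contains $[\tau_s,\tau_s+W]$. Therefore

$$\sum_{t\in\Omega}F_s(t)\ge\mathbb E(\tau_s+W-A_s)\ge\mathbb E(\hat A_s-A_s)^+\ge\frac W{2\kappa}.$$

Summing over the at most $2W$ periods of $\Omega$ yields

$$M_k\le4\kappa\sum_{i=k-3}^{k+1}M_i^*+4\kappa e_{k-2}+2\kappa(e_k+e_{k+1}).$$

It follows that $\sum_kg(M_k)\le20\kappa\sum_kg(M_k^*)+8\kappa\sum_ke_k$. With (5), this proves the first claim.

By (6), $|Y_k-Y_k^*|\le e_k+M_{k-1}+M_k+M_{k-1}^*+M_k^*$. The second claim follows from $\min\{1,M\}\le g(M)$ and (5). □

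### 4.2. Batching by sampling

Orders in a block may have different delay distributions, so merging consecutive orders can distort the expected deliveries. We instead sample the orders, adapting Maurey's empirical method [18]. The sampling must work before the block total is known. It must also never exceed that total, because surplus stock cannot be returned.

Let $q_i=\lceil\sqrt i\,\rceil$ and $\sigma_i=q_1+\dots+q_i$, with $\sigma_0=0$. For $1\le i\le T$, call $(\sigma_{i-1},\sigma_i]$ *stratum* $i$. For $3\le i\le T$, draw $U_i$ independently and uniformly from stratum $i$.

In each block $k$, lay the fluid orders end to end on $(0,M_k]$ in chronological sequence. The *bulk order* $x_s$ consists of a lot of size $q_{i-1}$ for each $U_i$ in the segment of $s$, together with the part of that segment above $\sigma_T$. It depends only on the $U_i$ and the fluid orders up to period $s$. So $x$ is a blind policy once the $U_i$ are drawn.

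Let $r_k$ be $M_k$ minus the sum of the bulk orders in block $k$, and put

$$\delta_{kt}=\sum_{s\in\text{block }k}(x_s-y_s)F_s(t).$$

**Proposition 5.** *In every scenario and every block $k$:*

1. *$0\le r_k\le6g(M_k)$, and $r_k<1$ implies $r_k=M_k$;*
2. *$x^k$ has at most $3g(M_k)$ positive entries, and $\|x^k\|\le\|y^k\|+6g(M_k)$;*
3. *$\mathbb E_U|\delta_{kt}|\le9g(M_k)$ for every $t$.*

*Proof.* Write $M=M_k$. If $M\le1$, nothing is ordered and $|\delta_{kt}|\le r_k=M=g(M)$, so all claims hold.

Suppose $M>1$, and let $J\ge2$ be the number of strata that meet $(0,M]$. Since $M>\sigma_{J-1}\ge\frac23(J-1)^{3/2}$, we have $J\le3g(M)$. Also $q_i\le i$ and $\sum_{i<J}q_i^2\le\sum_{i<J}4i\le2J^2$.

The lots total between $\sigma_{J-2}-1$ and $\sigma_{J-1}-1$. They replace the quantity $\min\{M,\sigma_T\}\in(\sigma_{J-1},\sigma_J]$. Hence $1<r_k\le q_{J-1}+q_J+1\le2J$, which proves the first claim.

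If $M\le\sigma_T$, there are at most $J$ positive orders because there are at most $J$ lots. Otherwise $J=T$, and the same bound is trivial. At most two strata meet the segment of $s$ without being contained in it, and $x_s$ is at most $y_s$ plus the lots it receives from these strata. Each lot goes to one period. Thus

$$\|x^k\|\le\|y^k\|+\Big(2\sum_{i<J}q_i^2\Big)^{1/2}\le\|y^k\|+2J,$$

which proves the second claim.

For $3\le i\le J$, the expected contribution of lot $i$ to $m_t(x)$ is $q_{i-1}/q_i$ times the contribution of stratum $i$ to $m_t(y)$. Therefore

$$|\mathbb E_U\delta_{kt}|\le q_1+q_2+\sum_{i=3}^J(q_i-q_{i-1})\le J+1.$$

The lots contribute independently, with values in $[0,q_{i-1}]$. So $\delta_{kt}$ has variance at most $\frac14\sum_{i<J}q_i^2\le J^2$. It follows that $\mathbb E_U|\delta_{kt}|\le2J+1\le3J$. □

### 4.3. Algorithm design

It remains to supply the shortfalls $r_k$. Put $R_k=\sum_{i\le k}r_i$. For $1\le k<K$, we place a *top-up order* $z_k\ge0$ at the first node of block $k+1$, where $R_k$ is known. Put $z_k=0$ for other $k$, and $Z_k=\sum_{i\le k}z_i$. We choose these orders, as functions of the node, to minimize

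$$\Psi(z)=\mathbb E\sum_{k=1}^{K-1}\big(\mathbf 1\{z_k>0\}+z_k+|Z_k-R_k|\big).$$

This is a lot-sizing problem with backlogging and zero lead times on the forest of top-up nodes. It has the semi-Wagner-Whitin property of [6, 10]: in some optimal solution, every cumulative order belongs to the set $\mathcal R$ consisting of 0 and the targets $R_n$ of these nodes.

To see this, take a cumulative order value outside $\mathcal R$, and shift together all cumulative orders having that value. The objective is linear until the value meets another cumulative order or an element of $\mathcal R$. Since the objective is nonnegative, such a point can be reached in one direction without increasing it. Repeating the step removes all values outside $\mathcal R$.

The problem is therefore solved in $O(N^3)$ time by the recursion

$$v_n(Z)=\min_{Z'\in\mathcal R,\ Z'\ge Z}\Big\{p_n\big(\mathbf 1\{Z'>Z\}+Z'-Z+|Z'-R_n|\big)+\sum_jv_j(Z')\Big\}.\tag{7}$$

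Here $j$ ranges over the children of $n$ in the forest, and each root starts from $Z=0$.

**Proposition 6.** *For every outcome of the sampling, $\min_z\Psi(z)\le20\Gamma+37\kappa C^*$.*

*Proof.* Draw a delay independently at every node, and simulate $y^*$ on these delays. For each draw, the simulated orders are functions of the node. Along each scenario, they have the same distribution as the orders of $y^*$. It therefore suffices to construct top-up orders from the simulated ones and to bound their expected objective value.

Let $Z_k$ be the point of $[\lfloor R_k\rfloor,\lfloor R_k\rfloor+1]$ nearest to $R_k+Y_k^*-Y_k$. This is known at the first node of block $k+1$, and $Z_0=0$. Put $\Delta_k=\lfloor R_k\rfloor-\lfloor R_{k-1}\rfloor$.

If $\Delta_k\ge1$, then $0\le z_k\le\Delta_k+1$. If $\Delta_k=0$, then $r_k<1$, and Proposition 5 gives $r_k=M_k$. In this case the interval is unchanged and the point being projected increases by $M_k^*$, so $0\le z_k\le\min\{1,M_k^*\}$. Thus $z$ is feasible, and

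$$\sum_k\big(\mathbf 1\{z_k>0\}+z_k\big)\le3\sum_k\Delta_k+2\sum_kn_k^*\le18\sum_kg(M_k)+2\sum_kn_k^*.$$

The interval contains $R_k$, so $|Z_k-R_k|\le\min\{1,|Y_k^*-Y_k|\}$. Taking expectations and applying Proposition 4 gives the result. □

**Algorithm 1** (for HLS)

1. Compute a fluid plan $y$.
2. Draw $U_3,\dots,U_T$, and form the bulk orders $x$ and the targets $R_n$.
3. Compute optimal top-up orders $z$ from (7).
4. Return the blind policy $\hat y=x+z$.

**Theorem 7.** *Under (A1)–(A3), Algorithm 1 runs in randomized polynomial time. Its policy has expected cost at most $3\cdot10^4\,\beta\kappa^2\,\mathrm{OPT}$, where the expectation includes the sampling and OPT is taken over all adaptive policies.*

*Proof.* Each norm in $\Phi$ is evaluated by at most $T$ applications of $(a,b)\mapsto\sqrt{a^2+b^2}$. As in [2], replace each application by a polyhedral norm. A rational polygon with $O(T)$ sides achieves a factor $1+1/(2T)$, so the accumulated factor is below 2. Step 1 is then a linear program of polynomial size. Step 2 only compares the $U_i$ with polynomially many rationals, and Step 3 takes $O(N^3)$ time.

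For the cost, fix a scenario. Before period $\tau_1$, both $m_t(\hat y)$ and $m_t(y)$ vanish. Every other period lies in some $E_k$ with $k\le K+2$. For such a period, blocks up to $k-2$ contribute $Z_{k-3}-R_{k-2}$ to $m_t(\hat y)-m_t(y)$. By (1),

$$|m_t(\hat y)-m_t(y)|\le|Z_{k-3}-R_{k-3}|+r_{k-2}+z_{k-2}+z_{k-1}+|\delta_{k-1,t}|+|\delta_{kt}|.$$

Each window has $W$ periods, and $k-3\le K-1$. Proposition 5 therefore gives

$$\frac1W\,\mathbb E\sum_t|m_t(\hat y)-m_t(y)|\le24\Gamma+\mathbb E\sum_{k=1}^{K-1}\big(|Z_k-R_k|+2z_k\big).$$

It also gives

$$\mathbb E\sum_k\|\hat y^k\|\le\mathbb E\sum_k\|y^k\|+6\Gamma+\mathbb E\sum_kz_k,$$

and it bounds the expected number of orders of $\hat y$ by $3\Gamma+\mathbb E\sum_k\mathbf 1\{z_k>0\}$. Substitute these three bounds in (3). Using (4) and Propositions 4 and 6, we obtain

$$\mathbb E_U\operatorname{cost}(\hat y)\le\Phi(y)+33\Gamma+3\,\mathbb E_U\Psi(z)\le129\kappa C^*+93\Gamma\le29145\,\kappa^2C^*.$$

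The true cost of $\hat y$ is at most $\beta\operatorname{cost}(\hat y)$, and the true cost of $y^*$ is at least $C^*$. Since $y^*$ was arbitrary, the theorem follows. □

**Remark 2.** The returned policy never uses delivery information. Under (A1)–(A3), observing deliveries is therefore worth at most a factor $O(\beta\kappa^2)$. This is consistent with the unbounded gains in [19]. Exponential lead times are neither bounded nor bounded away from zero, so they fall outside our assumptions.

## 5. Conclusions

The contributions of this paper are the following.

1. For hidden, conditionally independent delays and arbitrary demand on a scenario tree, we give an $O(\beta\kappa^2)$-approximation of the optimal adaptive policy under (A1)–(A3).
2. Under the same assumptions, we show that the problem separates, up to this factor, into a convex program, a sampling step and a lot-sizing problem with zero lead times.
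3. For revealed lead times and deterministic demand, we prove a Wagner-Whitin property under arbitrary crossing. It gives a 2-approximation when fixed costs do not increase in conditional expectation.

We have not shown that either ratio is best possible. In particular, we leave open whether the dependence on $\kappa$, or on the ratio of backlog to holding costs, can be removed.
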